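# One Hop Suffices for Multi-Player Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-player dueling bandit problem of Raveh, Honda and Sugiyama, $M$ players on a graph compare $K$ arms, one of which is a Condorcet Winner with smallest gap $\Delta$. Their message-passing regret bound has a leading term proportional to a clique covering number and a remainder of order $MK^2$ or more. They leave the tight non-leading terms open. We determine these terms up to logarithmic factors.

Our algorithm uses the same messages and needs them to travel only one hop. On every connected graph it attains the optimal coefficient of $\log T$, with a remainder of $\tilde O(K/\Delta+M\sqrt K)$. On a path, this remainder is unavoidable even with unrestricted communication. When communication is unrestricted, we give upper and lower bounds that match up to logarithmic factors on each individual graph.

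## 1 INTRODUCTION

A dueling bandit learner chooses two arms in each round and observes which of them wins. For a single learner facing a Condorcet Winner (CW), the optimal asymptotic regret is known (Komiyama et al., 2015). Raveh et al. (2025) introduced the cooperative version, in which $M$ players face the same arms and exchange messages over a graph $\mathcal G$ of diameter $D$.

Their message-passing algorithm, MP-RUCB, shares each draw and its outcome with all players within $\gamma$ hops. Its leading regret term is multiplied by the clique covering number $\chi(\mathcal G_\gamma)$ of the $\gamma$-th power of the graph, which can be of order $M$. Their Follow Your Leader (FYL) algorithms and QuACK (Howson et al., 2024) avoid this factor by sending instructions across the whole graph, and they pay for its diameter. Raveh et al. (2025, Section 3) ask for tight bounds on the non-leading terms.

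We answer this question up to logarithmic factors and remove the factor $\chi(\mathcal G_\gamma)$. The table compares the bounds. Here $\Delta_j$ is the gap of arm $j$, $\Delta$ is the smallest gap, and $C^*$ is the optimal single-player coefficient. Remainders are shown for a largest gap of constant order, with factors logarithmic in $K$, $M$, $1/\Delta$ and $\log T$ mostly omitted.

| Algorithm | Reach of messages | Coefficient of $\log T$ | Remainder |
|---|---|---|---|
| MP-RUCB, $\alpha>1.4$ | $\gamma$ hops | $\chi(\mathcal G_\gamma)\sum_j 2\alpha/\Delta_j$ | $MKD+K^2/\Delta^2+MK^2\min\{\Delta^{-2},D\}$ at $\gamma=D$ |
| FYL-RUCB, $\alpha>1$ | whole graph | $\sum_j4\alpha/\Delta_j$ | $MD+MK^2/\Delta^2$ |
| FYL-RMED2FH | whole graph | $C^*$ | $MD+MK^{2+\epsilon}+\frac{K\log T}{\log\log T}$, with instance-dependent constants |
| QuACK | whole graph | $O(\sum_j1/\Delta_j)$ | up to $MKD$ |
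| **This work** | **one hop** | $C^*$ | $K/\Delta+M\sqrt K$ |
| **This work** | whole graph | $C^*$ | $\Phi(\mathcal G,K,\Delta)$, defined in Section 3 |

Our contributions are as follows.

- We prove a lower bound $\Omega(\Phi)$ for every graph, in terms of how fast its balls grow.
- We give a search routine that finds nearly optimal arms with low regret in polylogarithmically many adaptive steps, assuming only a CW.
- With the messages of MP-RUCB and any $\gamma\ge1$, we obtain a coefficient of $\log T$ that is at most $\sum_j1/(4\Delta_j)$ at every horizon and equals $C^*$ at large horizons. The part of the remainder that is linear in $M$ has no polynomial dependence on $D$ or $1/\Delta$.
- With unrestricted messages, the remainder is $\tilde O(\Phi)$ on every graph.

Section 2 states the problem and Section 3 gives the lower bound. Sections 4 and 5 present the algorithm and the main theorem, and Section 6 concludes. Related work is discussed in Appendix A. Full proofs are in Appendices B–D.

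## 2 PROBLEM FORMULATION

There are $K\ge2$ arms, $M$ players and $T\ge3$ rounds. In round $t$, player $m$ draws an ordered pair $(i_m(t),j_m(t))$ and observes an independent Bernoulli outcome $r_m(t)$ with mean $q_{i_m(t)j_m(t)}$. The unknown matrix $Q$ satisfies $q_{ij}+q_{ji}=1$. Put $\Delta_{ij}=q_{ij}-1/2$.

We assume that a CW exists and call it arm 1 in the analysis. Thus $\Delta_j:=\Delta_{1j}>0$ for $j\neq1$, and $\Delta:=\min_{j>1}\Delta_j$. The group regret is
$$\mathcal R(T)=\sum_{m=1}^M\sum_{t=1}^T\frac{\Delta_{i_m(t)}+\Delta_{j_m(t)}}2 .$$
A pair of the form $(a,a)$ is called *diagonal*.

The players are the vertices of a connected undirected graph $\mathcal G$, with distance $d(\cdot,\cdot)$ and balls $B(m,r)=\{m':d(m,m')\le r\}$. As in Raveh et al. (2025), the inputs are $T,K,M$ and $\mathcal G$. We consider two communication models.

- **Plain messages.** The only message of player $m$ in round $t$ is $\langle m,t,i_m(t),j_m(t),r_m(t)\rangle$. A player at distance $d\le\gamma$ can use it from round $t+d$, and more distant players never receive it. This is the protocol of MP-RUCB. We assume $\gamma\ge1$ and use only the pairs drawn by immediate neighbors.
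- **Free messages.** After each round, a player may send anything it knows to its neighbors. This model can simulate message passing with any $\gamma$.

Our algorithm uses no shared randomness. We write $\mathrm{KL}$ for the Bernoulli divergence. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3 NONASYMPTOTIC LOWER BOUND

For $q_{ji}<1/2$, define
$$c_{ji}(Q)=\frac{\Delta_i+\Delta_j}{2\,\mathrm{KL}(q_{ji},1/2)},\qquad C^*(Q)=\sum_{j>1}\min_{i:\,q_{ji}<1/2}c_{ji}(Q),\qquad C^1(Q)=\sum_{j>1}c_{j1}(Q).$$
Pinsker's inequality gives $C^*\le C^1\le\sum_{j>1}1/(4\Delta_j)$. Every consistent algorithm satisfies $\liminf_T\mathbb E\mathcal R(T)/\log T\ge C^*(Q)$ (Raveh et al., 2025, Theorem 3.1).

That bound does not involve the graph. The graph matters because a player must wait until enough comparisons can have influenced it. Define
$$\rho_m(n)=\min\{r\in\{1,2,\dots\}:r\,|B(m,r)|\ge n\},\qquad 
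\Phi=\Phi(\mathcal G,K,\Delta)=\sup_{\Delta\le\varepsilon\le1/2}\ \varepsilon\sum_{m=1}^M\rho_m(K/\varepsilon^2).$$
For a positive integer $a$ we have $\rho_m(an)\le a\rho_m(n)$. Since $\min\{M,r\}\le|B(m,r)|\le M$ and $|B(m,D)|=M$, we also have
$$n/M\le\rho_m(n)\le\max\{\lceil n/M\rceil,\min\{\lceil\sqrt n\rceil,D\}\}.$$
Therefore
$$\max\{K/\Delta,\,M/2\}\le\Phi\le K/\Delta+M\big(\min\{\sqrt K,D\}+1\big).\tag{1}$$

On the complete graph, $\Phi=\Theta(K/\Delta+M)$. On a cubic grid of fixed dimension $p$, balls have size $\Theta(\min\{M,r^p\})$, so $\Phi=\Theta(K/\Delta+MK^{1/(p+1)})$. In particular, a path has $\Phi=\Theta(K/\Delta+M\sqrt K)$.

**Theorem 3.1.** *Let $0<\Delta\le1/4$ and $T\ge K/\Delta^2$. For every connected graph and every algorithm, even with free messages and shared randomness,*
$$\sup_{Q}\ \mathbb E\mathcal R(T)\ge\Phi(\mathcal G,K,\Delta)/768,$$
*where the supremum is over matrices with a CW whose gaps are all at least $\Delta$.*

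The proof is in Appendix B. Suppose an algorithm guarantees regret at most $A\sum_{j>1}\log T/\Delta_j+H$ on this class. At $T=\lceil K/\Delta^2\rceil$, the theorem forces $H\ge\Phi/768-AK\log T/\Delta$. So the remainder must be of order $\Phi$ whenever $\Phi$ is large compared with the single-player term.

## 4 A SEARCH ROUTINE WITH FEW ADAPTIVE STEPS

To match Theorem 3.1, nearby players must find arms with gap $O(\varepsilon)$ from about $K/\varepsilon^2$ duels, at a regret of about $K/\varepsilon$. They can adapt only a few times, because each adaptation requires communication. Without transitivity this is delicate, since a poor arm may lose only to the unknown CW.

We first describe the routine for one decision maker. Fix integers $k\ge1$ and $L\ge\max\{k,\log_2 2K\}$, and put
$$\varepsilon=2^{-k},\qquad W=36L^4K/\varepsilon^2,\qquad \theta^+=\theta^2/\varepsilon,\qquad \theta_h=2^{2^h}\varepsilon .$$
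Then $\theta_0=2\varepsilon$ and $\theta_h^+=\theta_{h+1}$. Also $\theta_{\bar h}\ge1$ for $\bar h=\lceil\log_2k\rceil$.

The routine uses two operations.

- $\mathrm{Sample}(Y,p)$ retains each element of $Y$ independently with probability $\min\{1,p\}$.
- $\mathrm{Test}(X,Y,\delta)$ compares each arm of $X$ with each different arm of $Y$ in $8L/\delta^2$ fresh duels. It yields empirical margins $\hat\Delta_{ij}$.

The margin $\delta$ is always a power of two.

> **Algorithm 1: $\mathrm{Purge}(U,u,\theta)$.** The set $S$ is maintained by Algorithm 2.
>
> 1. If $\theta\ge1$, return $U$.
> 2. Set $U\leftarrow\mathrm{Purge}(U,u,\theta^+)$, $R\leftarrow S$, $v\leftarrow K$ and $F\leftarrow2K/u$.
> 3. While $v\ge1$:
>    - (a) If $v<K$, set $R\leftarrow\mathrm{Purge}(R,v,\theta^+)$.
>    - (b) For each $\delta\in[\theta,1/2]$, draw $R'=\mathrm{Sample}\big(R,\frac{3kL^2F\delta^2}{\theta^2v}\big)$ and run $\mathrm{Test}(U,R',\delta)$. Delete every $j\in U$ with $\hat\Delta_{ij}\ge\delta/4$ for some $i\in R'$.
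>    - (c) For each $\delta\in[\theta,1/2]$, draw $U'=\mathrm{Sample}\big(U,\frac{L\delta^2}{\theta^2u}\big)$ and run $\mathrm{Test}(R,U',\delta)$. Mark every $i\in R$ with $\hat\Delta_{ij}\ge3\delta/4$ for some $j\in U'$.
>    - (d) Replace $R$ by the arms marked in this iteration, and set $v\leftarrow v/F$.
> 4. Return $U$.

> **Algorithm 2: $\mathrm{Search}(k)$.**
>
> 1. Set $S\leftarrow[K]$. For $h=\bar h-1,\dots,0$, set $S\leftarrow\mathrm{Purge}(S,K,\theta_h)$.
> 2. Set $U\leftarrow S$ and $u\leftarrow K$. While $1\le|U|\le u/2$, set $u\leftarrow u/2$ and then $U\leftarrow\mathrm{Purge}(U,u,\theta_0)$.
> 3. If $|U|\ge2$, return a uniformly random pair of distinct arms of $U$.
> 4. If $U=\{a\}$, set $X\leftarrow[K]\setminus\{a\}$. For $\delta=1/2,1/4,\dots,\varepsilon$, run $\mathrm{Test}(X,\{a\},\delta)$ and delete every $j\in X$ with $\hat\Delta_{aj}\ge3\delta/4$. Return $(a,a)$ if $X=\emptyset$. Otherwise return $(a,j)$ for some $j\in X$.
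>
> If step 2 ends with $U=\emptyset$, or any test would need more than $W$ duels, *abort* and return a fixed off-diagonal pair.

**Lemma 4.1.** *$\mathrm{Search}(k)$ performs $O(L^5)$ tests. It has a failure event of probability $\eta=O(L^5K^2e^{-L})$ such that the following hold.*

*(a) Outside the failure event, a diagonal output equals $(1,1)$ and implies $\Delta>\varepsilon/2$. Outside the same event, if $\Delta\ge40\varepsilon$, the output is $(1,1)$.*

*(b) Let $Z$ be the regret of one draw of the output if it is off-diagonal, and let $Z=0$ otherwise. Then $\mathbb EZ\le20\varepsilon+\eta$.*

*(c) The expected regret of all the duels is $O\big((1+\eta/\varepsilon)L^9K/\varepsilon\big)$.*

**Proof Outline.** The set $R$ holds the challengers of $U$. After step (b), each survivor in $U$ loses clearly to only a few challengers. Hence few challengers can be marked in step (c), and $R$ shrinks by the factor $F$. Eventually the CW goes unmarked, which shows that the total gap of $U$ is small. The recursive calls first purge both sets at the coarser precision $\theta^+$, so that the duels are cheap. Small sets permit a large $F$, which keeps the recursion polylogarithmic. Details are in Appendix C.

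## 5 A ONE-HOP DISTRIBUTED APPROACH

The players run Search in many balls and at many precisions. Once a ball announces a winner, everyone adopts it and one player verifies it. Put
$$x_k=KM2^k\log T,\qquad L_k=\lceil c_0\log x_k\rceil,\qquad \rho^k_m=\rho_m(K4^k),$$
where $c_0$ is a sufficiently large absolute constant. $\mathrm{Search}(k)$ is always run with $L=L_k$. Let $\beta=\sqrt K$ for plain messages and $\beta=1$ for free messages.

Each searching player *holds* an off-diagonal pair, which it draws whenever it has no duel to perform. The two orders of this pair have the same regret, and neighbors see which order was used. So a player can send one bit per round at no additional cost.

**Lemma 5.1.** *Let $r\ge\max\{\rho_c^k,\beta2^k\}$ be an integer. The players of $B(c,\rho_c^k)$ can run $\mathrm{Search}(k)$ and deliver its output to $c$ within $c_1L_k^9r$ rounds, where $c_1$ is an absolute integer. Apart from the duels of Search, they draw only their held pairs. With plain messages, the run may additionally abort, with probability $O(L_k^5M3^{-L_k})$.*

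For each level $k$, scan the players in nondecreasing order of $\rho^k_m$. Declare $m$ a *level-$k$ center* unless an earlier center lies within distance $2\rho^k_m$. The balls $B(c,\rho^k_c)$ of these centers are disjoint. We call the run of $\mathrm{Search}(k)$ in such a ball a *job*. Define
$$e(m,k)=\big\lceil\log_2\max\{\rho_m^k,\beta2^k\}\big\rceil .$$

> **Algorithm 3: Search and Audit.**
>
> **Search.** Every player starts by holding a fixed off-diagonal pair, of level 0. Time is divided into slots $(e,k)$ with $1\le k\le e$, in lexicographic order. Slot $(e,k)$ has two parts.
>
> 1. There are $c_1L_k^92^e$ working rounds. Each level-$k$ center $c$ with $e(c,k)=e$ runs its job. The output has level $k$, and $c$ adopts it if its held pair has a lower level.
> 2. There are $4\cdot2^e$ copy rounds. In each one, every player draws its held pair. It then adopts the highest-level pair of a neighbor if that level exceeds its own, breaking ties by player index. All levels are known from the schedule.
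>
> **Leaving the search.** A center whose job returns a diagonal pair draws it in the first copy round. A searching player that sees a neighbor draw a diagonal pair draws it in the next round. In both cases the player has *left* the search.
>
> **After leaving.** A player keeps drawing its diagonal pair as long as it has seen no other one among its own and its neighbors' draws. If it sees another, it draws that pair once and then runs Versatile-DB (Saha and Gaillard, 2022) alone until round $T$.
>
> **Audit.** One fixed player, the *auditor*, runs Algorithm 4 immediately after first drawing a diagonal pair $(a,a)$, in a round we denote by $t_0$. If it accepts, it returns to $(a,a)$. If it rejects, it draws a different diagonal pair and switches to Versatile-DB. The rule for a second diagonal pair also applies during the audit.

To *refute $j$ by $i$ with cap $n$*, compare the two arms at most $n$ times. Let $\hat q$ be the fraction of the first $s$ duels won by $j$. Stop with success as soon as $\hat q<1/2$ and $s\,\mathrm{KL}(\hat q,1/2)\ge\log T$.

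> **Algorithm 4: Audit of arm $a$.** Put $\ell=\log\log T$, $w=\sqrt{2/\ell}$, and $b(j)=a$ for all $j\ne a$.
>
> 1. If $\ell\ge K$, compare every two arms $\lceil\ell^2\rceil$ times. Let $\mathcal C$ be the set of preference matrices with CW $a$ that are entrywise within $w$ of the empirical matrix. Call $i\notin\{a,j\}$ *eligible* for $j$ if every $Q'\in\mathcal C$ satisfies $q'_{ji}\le1/2-w$ and $c_{ji}(Q')\le c_{ja}(Q')$. If $\mathcal C\neq\emptyset$ and some arm is eligible, let $b(j)$ be an eligible arm minimizing $\sup_{Q'\in\mathcal C}c_{ji}(Q')$.
> 2. For each $j$ with $b(j)\ne a$, try to refute $j$ by $b(j)$ with cap $n_1=\lceil\ell\log T\rceil$.
> 3. For each $j\ne a$ not yet refuted, try to refute $j$ by $a$ with cap $n_2=\lceil8t_0^2\log(KMT)\rceil$.
> 4. Accept if every $j\neq a$ has been refuted. Otherwise reject.

We can now state the main result.

**Theorem 5.2.** *For every $Q$ with a CW there is a number $T_0(Q)$, independent of $M$ and $\mathcal G$, with the following property. Put $C_T(Q)=C^*(Q)$ for $T\ge T_0(Q)$ and $C_T(Q)=C^1(Q)$ otherwise. On every connected graph and for all $T\ge3$, Algorithm 3 satisfies*
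$$\mathbb E\mathcal R(T)\le C_T(Q)\log T+O(\Psi\lambda^{11}),\qquad\lambda=\log\frac{KM\log T}{\Delta},$$
*where*

*(a) $\Psi=K/\Delta+M\sqrt K$ with plain messages and any $\gamma\ge1$;*

*(b) $\Psi=\Phi(\mathcal G,K,\Delta)$ with free messages.*

At every horizon, the leading term is smaller than that of Raveh et al. (2025, Theorem 5.2) by a factor of at least $8\alpha\chi(\mathcal G_\gamma)$. For example, a path with $\gamma=1$ has $\chi(\mathcal G_\gamma)=\lceil M/2\rceil$. At large horizons our leading term equals their asymptotic lower bound.

**Non-dominant Regret Term.** Part (b) matches Theorem 3.1 on every graph up to the factor $\lambda^{11}$. Part (a) does so on paths. Hence, in the worst case over graphs, unrestricted communication gains at most logarithmic factors over watching one's neighbors.

The dependence on $T$ can also be separated from the network:
$$\Psi\lambda^{11}=O\big(\Psi\log^{11}(KM/\Delta)+\sqrt{\log T}\big).$$
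To see this, put $y=KM/\Delta$, so that $\Psi\le2y$. If $\log T\le y^4$, then $\lambda\le5\log y$. Otherwise $\Psi\le2(\log T)^{1/4}$ and $\lambda\le\frac54\log\log T$.

**Proof Outline.** Player $m$ holds a pair of expected regret $O(2^{-k})$ after $\tilde O(\rho^k_m+\beta2^k)$ rounds. Summing over players and levels bounds the cost of the search, which ends once $2^{-k}$ is of order $\Delta$. If the announced arm is correct, the other players have zero regret and the auditor pays the single-player rate. An incorrect announcement at level $k$ is rare, and the audit that checks it takes time polynomial in $x_k$. Details are in Appendix D.

**Remark 5.3.** Algorithm 3 uses $\mathcal G$ and $T$ to assign roles and set thresholds, whereas the decision rule of MP-RUCB needs neither. We have not optimized the exponent 11, and for small $K$ and $D$ the earlier remainders can be smaller than ours. Tightness refers to the parameters $(\mathcal G,K,\Delta)$, not to each individual matrix.

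## 6 CONCLUSION AND FUTURE WORK

Observing the draws of immediate neighbors is enough to attain the optimal asymptotic group regret on every connected graph. Up to logarithmic factors, the remaining cost is $K/\Delta+M\sqrt K$ in the worst case, and it is $\Phi(\mathcal G,K,\Delta)$ on each graph when messages are free.

It remains open to remove the logarithmic factors, to replace $K/\Delta$ by $\sum_j1/\Delta_j$, and to find the tight term on each graph with plain messages. An algorithm with these guarantees that does not know the graph would also be of interest.

## A RELATED WORK

The closest results are those of Raveh et al. (2025) and Howson et al. (2024), compared in Section 1. Reading a diagonal draw as a recommendation is an idea of MP-RUCB. Leaving the asymptotic exploration to one player follows Wang et al. (2020) and the FYL algorithms.

For bandits with numerical rewards, Barnea et al. (2025) obtain a diameter-free additive term $O(K^2+K\sqrt{\log T})$ per player and a lower bound $\Omega(\sqrt K)$. That lower bound is the precursor of Theorem 3.1. Their algorithm eliminates arms by estimating each arm's own mean reward, a quantity that a general preference matrix does not provide. Local centers were used by Bar-On and Mansour (2019), and our selection rule is a Vitali-type covering. Communication through actions is familiar from bandits with collisions (Boursier and Perchet, 2019).

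For one player, Agarwal et al. (2022) study dueling bandits with limited adaptivity. Maiti et al. (2024) and Saad et al. (2026) identify a CW by repeatedly shrinking a candidate set, with sample complexity as the objective. Balancing the number of sampled opponents against the precision of each comparison appears in Saad et al. (2026) and goes back to Levin (1987). Identification followed by verification or exploitation appears in Karnin (2016) and Wang and Ding (2026). The audit takes its stopping statistic, and the idea of first estimating the cheapest opponent, from RMED (Komiyama et al., 2015).

## B LOWER BOUND PROOF

Fix $\varepsilon\in[\Delta,1/4]$. In the matrix $Q^i$, arm $i$ beats every other arm with probability $1/2+\varepsilon$, and all other entries equal $1/2$. In the auxiliary matrix $Q^0$, all entries equal $1/2$. Write $P_i$ for the corresponding laws.

Fix a player $m$ and a round $t\le\rho_m(K/(48\varepsilon^2))$. This upper limit is at most $\lceil K/(48\varepsilon^2)\rceil\le T$. Given the internal randomness of all players, the draw of $m$ in round $t$ is a function of the outcomes indexed by
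$$\mathcal K=\{(m',s):1\le s\le t-\max\{1,d(m,m')\}\}.$$
By the triangle inequality, each draw indexed by $\mathcal K$ is itself a function of earlier outcomes in $\mathcal K$. Moreover,
$$|\mathcal K|\le(t-1)|B(m,t-1)|<K/(48\varepsilon^2).$$

Let $n_i$ be the $P_0$-expected number of draws in $\mathcal K$ that involve arm $i$. Then $\sum_in_i\le2|\mathcal K|$. We have $\mathrm{KL}(1/2,1/2\pm\varepsilon)\le3\varepsilon^2$. The chain rule on $\mathcal K$ and Pinsker's inequality therefore give, for the event $A_i$ that $m$ draws $(i,i)$ in round $t$,
$$\frac1K\sum_iP_i(A_i)\le\frac1K\sum_i\Big(P_0(A_i)+\sqrt{3\varepsilon^2n_i/2}\Big)\le\frac1K+\sqrt{3\varepsilon^2|\mathcal K|/K}\le\frac34 .$$

Under $Q^i$, every draw other than $(i,i)$ costs at least $\varepsilon/2$. Summing over $m$ and $t$, the regret averaged over $i$ is at least
$$\frac\varepsilon8\sum_m\rho_m\Big(\frac K{48\varepsilon^2}\Big)\ge\frac\varepsilon{384}\sum_m\rho_m(K/\varepsilon^2).$$
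For $\varepsilon\in(1/4,1/2]$, the expression defining $\Phi$ is at most twice its value at $1/4$. Taking the supremum proves Theorem 3.1. ∎

## C SEARCH ROUTINE PROOFS

This appendix proves Lemma 4.1. Write $g(X)=\sum_{j\in X}\Delta_j$.

### C.1 The Number of Tests

Put $\kappa=\log_22K$. Consider a call $\mathrm{Purge}(U,u,\theta_{\bar h-d})$ and let $b=\log_2(2K/u)$, which lies in $[1,\kappa]$. We claim that the call makes at most $(3^d-1)(\kappa/b)^2$ loop iterations, counting those of all nested calls.

The claim is clear for $d=0$. For $d\ge1$, the call's own loop runs at most $\kappa/b+1\le2(\kappa/b)^2$ times. Step 2 makes one nested call with the same $b$. The nested calls in step 3(a) have $v=K2^{-ib}$ for $i=1,2,\dots$, so their parameter is $ib+1$. By induction the total is at most
$$\Big(\frac\kappa b\Big)^2\Big[2+(3^{d-1}-1)\Big(1+\sum_{i\ge1}i^{-2}\Big)\Big]\le(3^d-1)\Big(\frac\kappa b\Big)^2 .$$

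Step 1 of Search uses $b=1$ and $d=1,\dots,\bar h$. Step 2 uses $d=\bar h$ and distinct integers $b$. Together they make $O(3^{\bar h}\kappa^2)=O(k^2\kappa^2)$ iterations. Each iteration has at most $2k$ tests, and step 4 adds $k$ tests. The total is $O(L^5)$ on every run.

### C.2 The Failure Event

Call $u$ and $v$ the *nominal sizes* of $U$ and $R$. Let $p$ denote the second argument of the relevant call to Sample. The run *fails* if any of the following happens.

1. An empirical margin in a test with parameter $\delta$ has error at least $\delta/4$.
2. A sample from a set that respects its nominal size $y$ has more than $3py$ elements.
3. In step 3(b), for some $j\in U$, the set $\{i\in R:\Delta_{ij}\ge\delta/2\}$ has more than $L/p$ elements and $R'$ misses it.
4. In step 3(c), the set $\{j\in U:\Delta_j\ge\delta\}$ has more than $L/p$ elements and $U'$ misses it.

Condition on the past. By Hoeffding's inequality, event 1 has probability at most $2e^{-L}$ per pair. In event 2 we have $py\ge L$, so the Chernoff bound gives probability at most $e^{-L}$. Each set in events 3 and 4 is missed with probability at most $e^{-L}$. A union bound gives $\eta=O(L^5K^2e^{-L})$.

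### C.3 The Guarantee of Purge

**Lemma C.1.** *Consider a call $\mathrm{Purge}(U,u,\theta)$ with $|U|\le u$, $1\in S$ and $g(S)\le5\theta^+K$. As long as no failure has occurred, the following hold.*

*(a) The returned set is a subset of $U$ with total gap at most $5\theta u$. It contains arm 1 if $U$ did.*

*(b) Each test in the call needs at most $W$ duels. Given the history before its sample is drawn, its expected regret is at most $240L^4K/\varepsilon$.*

*Proof.* We use downward induction on $\theta\in\{\theta_0,\theta_1,\dots\}$. The case $\theta\ge1$ is trivial. The assumption on $S$ passes to nested calls because their $\theta$ is larger.

An arm $j$ deleted in step 3(b) has $\Delta_{ij}>0$ for some $i$. So arm 1 is never deleted.

We next show that $|R|\le v$ throughout. This holds initially. After step 3(b), for each survivor $j\in U$ and each $\delta$,
$$|\{i\in R:\Delta_{ij}\ge\delta/2\}|\le\frac{\theta^2v}{3kLF\delta^2}.$$
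Indeed, otherwise $R'$ would have contained such an arm, and $j$ would have been deleted. An arm $i$ marked at margin $\delta$ has $\Delta_{ij}>\delta/2$ for some $j\in U'$, and $|U'|\le3L\delta^2/\theta^2$. Hence at most $v/(kF)$ arms are marked at each margin. There are at most $k$ margins, so at most $v/F$ arms are marked in total.

When the loop ends we have $v<1$, so $R$ is empty. Initially $1\in R$, and step 3(a) never removes it. Thus arm 1 belongs to $R$ but goes unmarked in some iteration. Any sampled $j$ with $\Delta_j\ge\delta$ would have caused it to be marked. So in that iteration
$$|\{j\in U:\Delta_j\ge\delta\}|\le u\theta^2/\delta^2\quad\text{for each }\delta\in[\theta,1/2].$$
Grouping the gaps into the intervals $[0,\theta)$ and $[\delta,2\delta)$ gives
$$g(U)\le\theta u+\sum_\delta2\delta\cdot\frac{u\theta^2}{\delta^2}\le5\theta u .$$
Later steps only shrink $U$. This proves (a).

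For (b), tests in nested calls are covered by induction. At the call's own tests, step 2 ensures $g(U)\le5\theta^+u$. Step 3(a), or the assumption on $S$ in the first iteration, ensures $g(R)\le5\theta^+v$.

Let $n=8L/\delta^2$. The quantity $npuv$ equals $48kL^3K/\theta^2$ in step 3(b) and $8L^2v/\theta^2$ in step 3(c). Since $\theta\ge2\varepsilon$, the number of duels is at most $3npuv\le W$. The expected regret is at most
$$np\,\frac{v\,g(U)+u\,g(R)}2\le5\theta^+npuv\le240L^4K\frac{\theta^+}{\theta^2}=\frac{240L^4K}\varepsilon. \qquad∎$$

### C.4 Proof of Lemma 4.1

Suppose there is no failure. Initially $g(S)\le5\theta_{\bar h}K$, so Lemma C.1 applies successively to every call in steps 1 and 2. There is no abort, and step 2 ends with $1\in U$ and
$$g(U)\le10\varepsilon u<20\varepsilon|U|.\tag{2}$$
If $|U|\ge2$, the random output has mean regret $g(U)/|U|<20\varepsilon$.

Otherwise $a=1$. An arm deleted at margin $\delta$ in step 4 has gap above $\delta/2\ge\varepsilon/2$, and an arm that survives this margin has gap below $\delta$. So a diagonal output implies $\Delta>\varepsilon/2$, and an off-diagonal output costs less than $\varepsilon$.

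If $\Delta\ge40\varepsilon$, then $|U|\ge2$ would give $g(U)\ge\Delta|U|/2\ge20\varepsilon|U|$, contradicting (2). In this case step 4 also deletes all of $X$. This proves (a) and (b).

In step 4, every arm tested at margin $\delta$ has gap at most $2\delta$. That test therefore costs at most $8LK/\delta\le8LK/\varepsilon$. Together with Lemma C.1(b), the tests begun before any failure cost $O(L^9K/\varepsilon)$ in expectation. The remaining tests cost $O(\eta L^5W)$ in expectation. This proves (c). ∎

## D DISTRIBUTED ALGORITHM PROOFS

### D.1 Proof of Lemma 5.1

Write $B=B(c,\rho^k_c)$ and $L=L_k$. Note that $r|B|\ge K4^k$.

With free messages, $c$ stores all the sets. For each test it sends out instructions in $r$ rounds, each player performs at most $\lceil W/|B|\rceil=O(L^4r)$ duels, and the outcomes return in $r$ rounds. There are $O(L^5)$ tests, which proves the claim.

Now consider plain messages, so that $r^2\ge K4^k$. Let $N$ be the largest power of two with $N\le\min\{|B|,r\}$. Then
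$$N\le r,\qquad W\le72L^4rN,\qquad \sqrt W\le6L^2r .$$
We use only the first $N$ players of a breadth-first search from $c$. They lie in $B$ and form a tree rooted at $c$.

**Publishing.** A *word* is a string of $O(L)$ bits, enough for a constant number of arm names, player names and duel counts. By ordering its held pair, a player sends one word to its neighbors in $O(L)$ rounds. Call this a step.

Any $s$ distinct words held in the tree can be made known to the whole tree in $O(N+s)$ steps, by the standard pipelined upcast (Peleg, 2000). In each step, every player forwards to its parent the smallest word it has not yet forwarded. By induction on $h+i$, a player of height $h$ has forwarded the $i$ smallest words of its subtree by step $h+i$. The root then sends the words down in a pipeline. Thus publishing $O(L^2r)$ words takes $O(L^3r)$ rounds.

**Owners.** Identify the arms with distinct elements of the smallest binary field of size at least $\max\{K,N\}$. The root publishes a uniformly random polynomial of degree less than $L$ over this field. The first $\log_2N$ bits of its value at an arm name that arm's *owner*. The owners of any $L$ distinct arms are independent and uniform.

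An owner stores the membership of its arms in every set of the recursion, and it tosses their coins in Sample. Set sizes are computed by publishing each player's count. These counts also let the root select elements of a set by rank, after which their owners publish them.

**Executing a test.** The only result that Search needs from $\mathrm{Test}(X,Y,\delta)$ is the set of arms of $X$ that meet a threshold against some arm of $Y$. The players first publish their counts for $X$ and $Y$ and check the limit $W$. Let $V$ be the larger of the two sets. The smaller one has $O(\sqrt W)=O(L^2r)$ elements, and they publish it. There are two cases.

- Suppose $|V|<LN$. They publish $V$ as well. They list the duels pair by pair and cut the list into $N$ consecutive blocks of length at most $\lceil W/N\rceil$, one for each player. A block shares at most two pairs with other blocks, and the partial win counts for those pairs are published. Every other pair is evaluated by a single player, who publishes the arm of $X$ if it meets the threshold.
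- Suppose $|V|\ge LN$. If some player owns more than $4|V|/N$ arms of $V$, the run aborts. Otherwise each player compares its own arms of $V$ with the whole smaller set, using at most $4W/N$ duels. If $V=X$, the owners already know the result. If not, the result is a subset of the smaller set and is published.

In either case the test takes $O(L^4r)$ rounds. We allot a fixed number of rounds to each operation, so all players know which draws carry bits.

**The additional abort.** Consider the process without this abort and without time limits. Its sets have the same law for every polynomial, because it does not matter who tosses a coin or performs a duel. So $V$ is independent of the polynomial.

Given $V$ with $\mu=|V|/N\ge L$, let $J$ be the number of its arms owned by a fixed player. As in Schmidt et al. (1995), $\mathbb E\binom JL\le\mu^L/L!$. On the other hand, $J>4\mu$ implies $\binom JL\ge(3\mu)^L/L!$. Hence $P(J>4\mu)\le3^{-L}$. A union bound over players and tests completes the proof. ∎

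### D.2 Centers and Timing

**Lemma D.1.** *Fix $k$. Every player $m$ has a level-$k$ center $c$ with $\rho^k_c\le\rho^k_m$ and $d(m,c)\le2\rho_m^k$. The balls of the centers are disjoint. The number $J_k$ of centers satisfies $J_kK4^k\le2\sum_m\rho^k_m$.*

*Proof.* The first claim is the selection rule. Two centers are more than twice their larger radius apart, which gives the second.

Suppose $m\in B(c,\rho^k_c)$ has $\rho^k_m<\rho^k_c/2$. The center of $m$ was then selected before $c$, and it lies within $\rho^k_c+2\rho^k_m<2\rho^k_c$ of $c$. This contradicts the selection of $c$. Therefore
$$K4^k\le\rho^k_c\,|B(c,\rho^k_c)|\le2\sum_{m\in B(c,\rho_c^k)}\rho^k_m .$$
Summing over the centers gives the last claim. ∎

Let $t_k(m)$ be the last round of slot $(e(m,k),k)$, and let $\bar t_k=\max_mt_k(m)$. For $e=e(m,k)$ we have $2^e\le2K4^k$, so $e=O(L_k)$ and $L_e=O(L_k)$. Summing the slot lengths gives
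$$t_k(m)=O\big(L_k^{10}(\rho^k_m+\beta2^k)\big),\qquad \bar t_k=O(x_k^3).\tag{3}$$

### D.3 Regret of the Search

We compare the algorithm with a *reference run*, which uses the same coins and duel outcomes but continues forever. In it nobody leaves, and a center treats a diagonal output as a fixed off-diagonal *dummy* pair.

In the real run, a player that has not left by round $t$ has no neighbor that left by round $t-1$. By induction on $t$, every player behaves as in the reference run until it leaves.

All job outputs and failures below refer to the reference run. A job *fails* if it has a failure in the sense of Lemma 4.1 or the additional abort of Lemma 5.1. For $c_0$ large enough, a level-$k$ job fails with probability at most $x_k^{-12}$. The event $\mathcal E_k$ that some level-$k$ job fails thus satisfies
$$P(\mathcal E_k)\le x_k^{-11}.\tag{4}$$

**Lemma D.2.** *The expected regret incurred by players before they leave the search is $O(\Psi\lambda^{11})$.*

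*Proof.* Let $k^*$ be the smallest $k$ with $40\cdot2^{-k}\le\Delta$. Then $2^{-k^*}>\Delta/80$, and both $k^*$ and $L_{k^*}$ are $O(\lambda)$.

*When the search ends.* Suppose that $k\ge k^*$ and $\mathcal E_k$ does not occur. By Lemma 4.1(a), every level-$k$ job outputs $(1,1)$. So each level-$k$ center has left by the first copy round of its slot. Leaving spreads one hop per round. By Lemma D.1, each player $m$ has therefore left by round $t_k(m)$.

On $\mathcal E_{k^*}$, there is almost surely some $k\ge k^*$ for which $\mathcal E_k$ occurs and $\mathcal E_{k+1}$ does not. By (3) and (4), the event $\mathcal E_{k^*}$ contributes at most
$$\sum_kP(\mathcal E_k)\,M\bar t_{k+1}=O(1).$$
From now on, assume that $\mathcal E_{k^*}$ does not occur.

*Higher levels cost nothing.* Let $c$ be a center of level $k>k^*$, and let $e=e(c,k)$. By Lemma D.1, some level-$k^*$ center $c'$ has $e(c',k^*)\le e$ and lies within $3\cdot2^e$ of every member of $B(c,\rho^k_c)$. All these members have left by the end of slot $(e,k^*)$, which precedes slot $(e,k)$. So no duel of a job above level $k^*$ is actually performed.

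Held pairs also spread at most one hop per round. Hence no searching player draws a dummy, or a pair produced by a center that had already left. Only non-dummy pairs of levels $0,\dots,k^*-1$ remain to be counted.

*Duels.* By Lemmas 4.1(c) and D.1, the duels of level $k\le k^*$ have expected regret
$$O(J_kL_k^9K2^k)=O\Big(L_k^9\,2^{-k}\sum_m\rho_m^k\Big).$$

*Held pairs.* In the reference run, the copy rounds of slot $(e(m,k),k)$ carry a pair of level at least $k$ to $m$ from its center. So $m$ draws a pair of level $k-1$ for at most $t_k(m)$ rounds.

It holds at most one pair of that level, and the schedule alone determines which job produced it. By Lemma 4.1(b), the expected cost per round is at most $21\cdot2^{-(k-1)}$, counting dummies as zero. This bound also holds at level 0.

Combining these estimates with (3), the expected regret is
$$O\Big(1+\lambda^{10}\sum_{k=1}^{k^*}\Big[2^{-k}\sum_m\rho^k_m+\beta M\Big]\Big).$$
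If $2^{-k}\ge\Delta$, then $2^{-k}\sum_m\rho^k_m\le\Phi$. For the other $k\le k^*$ we have $K4^k\le6400K/\Delta^2$, so this quantity is at most $6400\Phi$. The total is $O(\lambda^{11}(\Phi+\beta M))$. By (1), this is $O(\Psi\lambda^{11})$ in both models. ∎

### D.4 Regret of the Audit

**Lemma D.3.** *Consider an attempt to refute $j$ by $i$ with cap $n$, and write $q=q_{ji}$.*

*(a) If $q\ge1/2$, it succeeds with probability at most $n/T$.*

*(b) If $q<1/2$, its expected regret is at most $c_{ji}(Q)\log2T$.*

*(c) If $q\le1/2-\xi$ for some $\xi>0$ with $n\xi^2/2\ge\log T$, it is unsuccessful with probability at most $e^{-n\xi^2/2}$.*

*Proof.* Part (a) is the Chernoff bound together with a union bound over $s\le n$.

For (b), let
$$\Lambda_s=s\big[\hat q\log 2q+(1-\hat q)\log2(1-q)\big]$$
be the log-likelihood ratio of $q$ against $1/2$. We have $s\,\mathrm{KL}(\hat q,1/2)\ge\Lambda_s$, and $\Lambda_s>0$ implies $\hat q<1/2$. So the attempt has stopped by the time $\Lambda_s$ reaches $\log T$. The increments of $\Lambda_s$ are at most $\log2$ and have mean $\mathrm{KL}(q,1/2)$. By Wald's identity, the expected number of duels is at most $\log(2T)/\mathrm{KL}(q,1/2)$. Each duel costs $(\Delta_i+\Delta_j)/2$.

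For (c), Hoeffding's inequality gives $\hat q\le1/2-\xi/2$ at $s=n$, except with probability $e^{-n\xi^2/2}$. Pinsker's inequality then gives $n\,\mathrm{KL}(\hat q,1/2)\ge n\xi^2/2\ge\log T$. ∎

**Lemma D.4.** *There is $T_0(Q)$ such that the following holds, with $C_T$ as in Theorem 5.2. If $a=1$ and $\Delta\ge1/(2t_0)$, the audit rejects with probability at most $1/(MT)$. Its expected regret is at most $C_T(Q)\log T+O(K/\Delta+\lambda^4)$.*

*Proof.* By Lemma D.3(c) with $\xi=1/(2t_0)$, each attempt in step 3 is unsuccessful with probability at most $1/(KMT)$. This gives the first claim.

We choose $T_0(Q)$ large enough that $\ell\ge K$ for all $T\ge T_0(Q)$. If $\ell<K$, Lemma D.3(b) bounds the regret by $C^1\log 2T$. This suffices because $C^1\le K/\Delta$.

Now let $\ell\ge K$. Step 1 costs $O(\ell^4)=O(\lambda^4)$. By Hoeffding's inequality, $P(Q\notin\mathcal C)\le K^2/\log^4T$. Whatever the outcome of step 1, the later steps cost at most $Kn_1+C^1\log2T$ in expectation. Since $K\le\ell$, the event $Q\notin\mathcal C$ contributes $O(K/\Delta)$.

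Suppose $Q\in\mathcal C$. Eligibility gives $c_{jb(j)}(Q)\le c_{j1}(Q)$. We claim that $b(j)$ minimizes $c_{ji}(Q)$ once $w$ is small enough in terms of $Q$. If arm 1 is a minimizer, this follows from the inequality just stated.

Otherwise, a minimizer $i^*$ has $q_{ji^*}<1/2$ and $c_{ji^*}(Q)<c_{j1}(Q)$. All of $\mathcal C$ lies within $2w$ of $Q$. By continuity, for small $w$ the arm $i^*$ is eligible, and $\sup_{\mathcal C}c_{ji^*}$ is below every non-minimal value of $c_{ji}(Q)$. Since
$$c_{jb(j)}(Q)\le\sup_{\mathcal C}c_{jb(j)}\le\sup_{\mathcal C}c_{ji^*},$$
the claim follows. As $w$ depends only on $T$, we can enlarge $T_0(Q)$ so that $\sum_{j>1}c_{jb(j)}(Q)\le C_T(Q)$ at every horizon.

By Lemma D.3(b), the first attempts on all the arms together cost at most $C_T\log2T$. By Lemma D.3(c) with $\xi=w$, an attempt in step 2 is unsuccessful with probability at most $1/T$. So second attempts cost at most $C^1\log(2T)/T=O(K/\Delta)$. ∎

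### D.5 Proof of Theorem 5.2

We use one published regret bound (Saha and Gaillard, 2022, Corollary 1). Versatile-DB, run by one player for at most $T$ rounds, has expected regret at most
$$\sum_{j>1}\frac{4\log T+12}{\Delta_j}+4\log T+\frac1\Delta+\frac32\sqrt K+8=O\Big(\frac{K\log T}\Delta\Big).$$

By Lemma D.2, it remains to bound the regret that players incur from the round in which they leave. Let $\mathcal H_k\subseteq\mathcal E_k$ be the event that a failed level-$k$ job has a diagonal output. These events, the arm $a$ and the round $t_0$ are determined by the reference run. The audit and Versatile-DB use independent outcomes, so we may condition on that run.

**Case 1: no $\mathcal H_k$ occurs.** Every diagonal job output is $(1,1)$, so $a=1$. The first diagonal pair drawn anywhere is the output of a job of some level $k$. It is drawn after at least $2^k$ rounds and no later than round $t_0$. Lemma 4.1(a) therefore gives $\Delta>2^{-k}/2\ge1/(2t_0)$, and Lemma D.4 applies.

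Unless the audit rejects, every draw after leaving is $(1,1)$, apart from the duels of the audit. Rejection costs at most $MT$ and has probability at most $1/(MT)$. The conditional expected regret is thus at most
$$C_T(Q)\log T+O(K/\Delta+\lambda^4).$$

**Case 2: $\mathcal H_k$ occurs for some $k$.** The center of that job has left by round $\bar t_k$, so $t_0\le\bar t_k+D=O(x_k^3)$. Hence $n_1+n_2=O(x_k^7)$, and the audit lasts $O(x_k^8)$ rounds. By some round $s=O(x_k^8)$, everyone has left, the audit has ended or been interrupted, and any rejection has been signaled. There are two possibilities.

- Two different diagonal pairs have been drawn by round $s$. Since the graph is connected, some player has seen two. That player draws both, so its neighbors see both, and so on. By round $s+D+2$ everyone runs Versatile-DB. The expected cost of these runs is $O(MK\log T/\Delta)=O(x_k/\Delta)$.
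- The only diagonal pair drawn by round $s$ is $(a,a)$. Then the audit has accepted, and everyone draws $(a,a)$ from then on. This costs nothing if $a=1$. If $a\ne1$, arm 1 must have been refuted, which by Lemma D.3(a) has probability at most $(n_1+n_2)/T$. The expected cost is at most $M(n_1+n_2)=O(x_k^8)$.

The rounds up to $s+D+2$ cost $O(Mx_k^8)=O(x_k^9)$. By (4), Case 2 contributes at most
$$\sum_kx_k^{-11}\cdot O(x_k^9/\Delta)=O(1/\Delta).$$

Finally, $\Psi\ge K/\Delta$ in both models. Adding the two cases to Lemma D.2 gives
$$\mathbb E\mathcal R(T)\le C_T(Q)\log T+O(\Psi\lambda^{11}). \qquad∎$$
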